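\documentclass[12pt, oneside, reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Theorem}{Theorem}
\renewcommand{\theTheorem}{\Alph{Theorem}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Time optimal control and pursuit in $\ell^2$]{On time optimal control and pursuit for a block diagonal system in $\ell^2$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short proofs are given for the theorems of Ruziboev, Mamayusupov, Ibragimov and Khaitmetov on null controllability, time optimal control and pursuit in $\ell^2$ under integral constraints. As in their work, the system consists of uniformly normalizable stable blocks of bounded size, and the pursuer has the larger resource. The key estimate follows from the Cayley--Hamilton theorem. Their assertion of asymptotic stability is false as stated, and is proved here under an additional condition which is also necessary.
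\end{abstract}
\maketitle

\section{Introduction and statement of the problem}

Let $A_1,A_2,\dots$ be real square matrices whose orders $d_1,d_2,\dots$ do not exceed a fixed integer $d$. A pursuer with control $u$ and an evader with control $v$ act on the system
\begin{equation}\label{eq:game}
\dot x_i=A_ix_i+u_i-v_i,\qquad x_i(0)=x_{i0}\in\RR^{d_i},\qquad i\in\NN.
\end{equation}
The initial state $x_0=(x_{10},x_{20},\dots)$ lies in $\ell^2$, that is, $\|x_0\|^2=\sum_i\|x_{i0}\|^2<\infty$. Vectors carry the Euclidean norm, matrices carry the operator norm, and $\ast$ denotes transposition. Each player has a limited amount of energy, and the pursuer's aim is to bring all the blocks to the origin at one finite time.

This game was studied by Ruziboev, Mamayusupov, Ibragimov and Khaitmetov \cite{RMIK}, after related work on one infinite Jordan block \cite{AIMR}. The central result of \cite{RMIK} is its Theorem B, on null controllability and time optimal control, from which the solution of the pursuit problem follows at once. Its proof estimates Gramians through Jordan forms, and then appeals to a minimization result from \cite{LM} and to the monotonicity of the minimal energy. For general systems in Hilbert spaces, steering to the origin with arbitrarily small energy is treated in \cite{PZ} by means of a Riccati equation, and in \cite{PPZ} by means of a linear operator inequality.

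The proof below needs none of these tools for the control problem. The Cayley--Hamilton theorem bounds all inverse Gramians by a constant depending only on $d$ and the time. The intermediate value theorem gives a candidate for the optimal time, and the Cauchy--Schwarz inequality shows that it is optimal. Existence of solutions in $\ell^2$ is reduced to a single summable majorant.

The ingredients have a history. The Gramian control is classical \cite{LM}, and so is the link between minimal time and minimal norm (see, for example, \cite{AC}). The formula for the optimal control and the pursuer's strategy are those of \cite{RMIK}. Lemma \ref{lem:gram} is a matrix version, with a crude constant, of a known inequality for exponential sums, and the idea of integrating a discrete inequality comes from Tur\'an's power sum method; see \cite{Tur,Kos} and the account in \cite[\S1]{Erd}. What we add is the observation that the most elementary form of this idea suffices here. No result of the cited works is assumed.

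\section{Main results}

We begin with the system with one control,
\begin{equation}\label{eq:syst}
\dot x_i=A_ix_i+w_i,\qquad x_i(0)=x_{i0},\qquad i\in\NN.
\end{equation}
A solution on $[0,T]$ is a function $x\in\mathcal C([0,T];\ell^2)$ whose components are absolutely continuous and satisfy \eqref{eq:syst} almost everywhere. The terminology and the lettering of the theorems follow \cite{RMIK}.

\begin{definition}
The family $\{A_i\}$ is uniformly normalizable if, for some $C\ge1$, each $A_i$ has a Jordan normal form $J_i=P_iA_iP_i^{-1}$ with $\|P_i\|\cdot\|P_i^{-1}\|\le C$.
\end{definition}

We use complex Jordan forms. This covers real Jordan forms too, since they are unitarily similar to the complex ones.

\begin{definition}
For $\theta>0$, the class $B(\theta)$ of admissible controls consists of the functions $w:[0,T]\to\ell^2$ with measurable components such that
\[
\|w\|_T:=\Big(\sum_{i=1}^\infty\int_0^T\|w_i(s)\|^2ds\Big)^{1/2}\le\theta .
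\]
Controls which agree almost everywhere are identified.
\end{definition}

\begin{Theorem}\label{thm:A}
Assume that $\{A_i\}$ is uniformly normalizable and that all eigenvalues of all $A_i$ have negative real parts. For every $x_0\in\ell^2$, $\theta>0$ and $w\in B(\theta)$, system \eqref{eq:syst} has exactly one solution, namely
\begin{equation}\label{eq:sol}
x_i(t)=e^{tA_i}x_{i0}+\int_0^te^{(t-s)A_i}w_i(s)\,ds,\qquad i\in\NN.
\end{equation}
\end{Theorem}

\begin{definition}
System \eqref{eq:syst} is globally asymptotically stable if all its solutions with $w\equiv0$ tend to $0$ in $\ell^2$ as $t\to\infty$. It is null controllable in large if for each $x_0\in\ell^2$ there are $T$ and $w\in B(\theta)$ with $x(T)=0$. The infimum of such $T$ is the optimal time, and a control attaining it is time optimal.
\end{definition}

For $\tau>0$ introduce the positive definite matrices
\[
W_i(\tau)=\int_0^\tau e^{-sA_i}e^{-sA_i^\ast}ds,
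\]
and put
\begin{equation}\label{eq:control}
u_i^\tau(t)=-e^{-tA_i^\ast}W_i^{-1}(\tau)x_{i0}\quad(0\le t\le\tau),\qquad
E(\tau)=\sum_{i=1}^\infty\langle x_{i0},W_i^{-1}(\tau)x_{i0}\rangle .
\end{equation}
Throughout, $K=4^dd^2$.

\begin{Theorem}\label{thm:B}
Let the assumptions of Theorem \ref{thm:A} hold, and let $\theta>0$.
\begin{itemize}
\item[(a)] System \eqref{eq:syst} is globally asymptotically stable if and only if there is $\alpha>0$ such that $\re\lambda\le-\alpha$ whenever $\lambda$ is the eigenvalue of a Jordan cell of size at least $2$ in some $J_i$.
\item[(b)] System \eqref{eq:syst} is null controllable in large.
\item[(c)] For $x_0\ne0$ the equation $E(\vartheta)=\theta^2$ has exactly one root $\vartheta>0$. This root is the optimal time, it satisfies $\vartheta\le K\|x_0\|^2/\theta^2$, and $u^\vartheta$ is the only time optimal control on $[0,\vartheta]$.
\end{itemize}
\end{Theorem}

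For $x_0=0$ the optimal time is of course $0$. Parts (b) and (c) do not require the condition in (a).

In \cite[Theorem B]{RMIK} stability is also asserted without this condition, and in that form it is false. Indeed, take
\begin{equation}\label{eq:example}
A_i=\begin{pmatrix}-1/i&1\\0&-1/i\end{pmatrix},\qquad
x_{i0}=\begin{pmatrix}0\\1/i\end{pmatrix},\qquad\text{so that}\quad
e^{tA_i}x_{i0}=e^{-t/i}\begin{pmatrix}t/i\\1/i\end{pmatrix}.
\end{equation}
The assumptions of Theorem \ref{thm:A} hold with $C=1$, yet the solution with $w\equiv0$ has $\|x(n)\|\ge\|x_n(n)\|\ge1/e$ for every $n\in\NN$. The condition in (a) does hold if the real parts of all eigenvalues are bounded away from zero. That hypothesis is invoked in \cite[\S4.2]{RMIK}, although it is absent from the statement there.

We return to the game \eqref{eq:game}, in which the players are constrained by $u\in B(\rho)$ and $v\in B(\sigma)$, where $\rho>\sigma>0$.

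\begin{definition}
A strategy of the pursuer is a map $u(t,v)=v+\omega(t)$, where $\omega\in B(\rho-\sigma)$, such that $u(\cdot,v(\cdot))\in B(\rho)$ for all $v(\cdot)\in B(\sigma)$.
\end{definition}

\begin{Theorem}\label{thm:C}
Let the assumptions of Theorem \ref{thm:A} hold, and let $\rho>\sigma$. For every $x_0\in\ell^2$ there are a time $\vartheta_1\le K\|x_0\|^2/(\rho-\sigma)^2$ and a strategy of the pursuer which gives $x(\vartheta_1)=0$ in \eqref{eq:game} against every $v\in B(\sigma)$.
\end{Theorem}

\section{Existence and uniqueness}

\subsection{Estimate for $\|e^{tA_i}\|$}
A Jordan cell of size $m$ has the form $\lambda I+N$ with $\|N\|\le1$ and $N^m=0$. Hence
\begin{equation}\label{eq:cell}
\|e^{t(\lambda I+N)}\|\le e^{t\re\lambda}\sum_{k=0}^{m-1}\frac{t^k}{k!},\qquad t\ge0.
\end{equation}
The norm of a block diagonal matrix is the largest of the norms of its blocks, so
\begin{equation}\label{eq:exp}
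\|e^{tA_i}\|\le C\|e^{tJ_i}\|\le Ce^t,\qquad t\ge0,\quad i\in\NN.
\end{equation}

\subsection{Proof of Theorem \ref{thm:A}}
By variation of constants, \eqref{eq:sol} is the only absolutely continuous solution of the $i$-th equation. By \eqref{eq:exp} and the Cauchy--Schwarz inequality,
\[
\sup_{0\le t\le T}\|x_i(t)\|^2\le2C^2e^{2T}\Big(\|x_{i0}\|^2+T\int_0^T\|w_i(s)\|^2ds\Big).
\]
The right hand side is summable in $i$. Thus $x(t)\in\ell^2$, and dominated convergence gives $\sum_i\|x_i(t)-x_i(t_0)\|^2\to0$ as $t\to t_0$. \qed

\section{Proof of Theorem \ref{thm:B}}

\subsection{Asymptotic stability}
This subsection proves (a) and is not used afterwards.

Suppose that $\alpha$ exists. The bound \eqref{eq:cell} is at most $1$ for cells of size $1$. For the other cells it is at most $L=\sum_{k=0}^{d-1}\alpha^{-k}\ge1$, because $(\alpha t)^k/k!\le e^{\alpha t}$. So the $i$-th term of $\sum_i\|e^{tA_i}x_{i0}\|^2$ is at most $C^2L^2\|x_{i0}\|^2$. Each term tends to $0$ as $t\to\infty$ by \eqref{eq:cell}, and hence so does the sum.

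Conversely, suppose that the system is globally asymptotically stable. The operators $\diag(e^{tA_1},e^{tA_2},\dots)$, $t\ge0$, are bounded on $\ell^2$ by \eqref{eq:exp}. Their orbits are continuous and tend to $0$, so by the uniform boundedness principle their norms have a common bound $M$. If $J_i$ has a cell of size at least $2$ with eigenvalue $\lambda$, then $te^{t\lambda}$ is an entry of $e^{tJ_i}$, whence $te^{t\re\lambda}\le CM$. Taking $t=1/|\re\lambda|$ gives $\re\lambda\le-1/(eCM)$. \qed

\subsection{Gramians}\label{sec:gram}
Parts (b) and (c) rest on one estimate.

\begin{lemma}\label{lem:gram}
If $d_i\le d$ and the eigenvalues of $A_i$ have nonpositive real parts, then $\|W_i^{-1}(\tau)\|\le K/\tau$ for all $\tau>0$.
\end{lemma}

\begin{proof}
Let $n=d_i$, $p\in\RR^n$ and $s\ge0$. The characteristic polynomial $z^n+c_1z^{n-1}+\dots+c_n$ of $e^{sA_i^\ast}$ has all its roots in the closed unit disc, so $\sum_k|c_k|\le\sum_k\binom nk\le2^d$. Applying the Cayley--Hamilton identity to the vector $e^{-nsA_i^\ast}p$, we get
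\[
p=-\sum_{k=1}^nc_ke^{-ksA_i^\ast}p,\qquad\text{and so}\qquad
\|p\|^2\le4^d\sum_{k=1}^d\|e^{-ksA_i^\ast}p\|^2 .
\]
Integrate this inequality over $0\le s\le\tau/d$, substituting $t=ks$ in the $k$-th term:
\[
\frac\tau d\,\|p\|^2\le4^d\sum_{k=1}^d\frac1k\int_0^{k\tau/d}\|e^{-tA_i^\ast}p\|^2dt\le4^dd\,\langle W_i(\tau)p,p\rangle .
\]
Thus every eigenvalue of the symmetric matrix $W_i(\tau)$ is at least $\tau/K$.
\end{proof}

\subsection{Null controllability in large}
By \eqref{eq:sol}, a control $w$ gives $x(\tau)=0$ exactly when
\begin{equation}\label{eq:moment}
x_{i0}=-\int_0^\tau e^{-sA_i}w_i(s)\,ds\qquad\text{for all }i\in\NN.
\end{equation}
By the definition of $W_i(\tau)$, the function $u^\tau$ in \eqref{eq:control} satisfies \eqref{eq:moment}, and $\int_0^\tau\|u_i^\tau(s)\|^2ds=\langle x_{i0},W_i^{-1}(\tau)x_{i0}\rangle$. Lemma \ref{lem:gram} now yields
\begin{equation}\label{eq:energy}
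\|u^\tau\|_\tau^2=E(\tau)\le K\|x_0\|^2/\tau .
\end{equation}
In particular $u^\tau(t)\in\ell^2$ for almost every $t$, and $u^\tau$ is admissible as soon as $\tau\ge K\|x_0\|^2/\theta^2$. This proves (b). \qed

\subsection{Time optimal control}
Fix $j$ with $x_{j0}\ne0$. The terms of the series $E(\tau)$ are nonnegative and continuous, and by Lemma \ref{lem:gram} the series converges uniformly on $[\delta,\infty)$ for each $\delta>0$. Hence $E$ is continuous on $(0,\infty)$. Moreover,
\[
\frac{\|x_{j0}\|^2}{\|W_j(\tau)\|}\le E(\tau)\le\frac{K\|x_0\|^2}{\tau}.
\]
The lower bound tends to $\infty$ as $\tau\to0$, and the upper bound tends to $0$ as $\tau\to\infty$. So the equation $E(\vartheta)=\theta^2$ has a root. Let $\vartheta$ be any root. Then $\vartheta\le K\|x_0\|^2/\theta^2$, and $u^\vartheta$ is an admissible control with $x(\vartheta)=0$.

Suppose that $w\in B(\theta)$ gives $x(\tau)=0$ for some $\tau\le\vartheta$. Take the inner product of \eqref{eq:moment} with $W_i^{-1}(\vartheta)x_{i0}$, sum over $i$, and apply the Cauchy--Schwarz inequality:
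\begin{equation}\label{eq:cs}
\theta^2=\sum_{i=1}^\infty\int_0^\tau\langle w_i(s),u_i^\vartheta(s)\rangle\,ds
\le\theta\,\|u^\vartheta\|_\tau\le\theta\,\|u^\vartheta\|_\vartheta=\theta^2 .
\end{equation}
Since $u_j^\vartheta$ vanishes nowhere, the second inequality would be strict if $\tau<\vartheta$. Therefore $\tau=\vartheta$. Thus $\vartheta$ is the optimal time, and in particular the root is unique. Finally, the first equality in \eqref{eq:cs} gives $\|w-u^\vartheta\|_\vartheta^2=\|w\|_\vartheta^2-\theta^2\le0$, so $w=u^\vartheta$ on $[0,\vartheta]$. This proves (c). \qed

\section{Differential game problem: proof of Theorem \ref{thm:C}}

If $x_0=0$, take $\vartheta_1=0$ and $\omega=0$. Otherwise let $\vartheta_1$ be the optimal time given by Theorem \ref{thm:B}(c) for $\theta=\rho-\sigma$, and let $\omega$ be the control $u^{\vartheta_1}$, extended by zero for $t>\vartheta_1$. For every $v\in B(\sigma)$,
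\[
\|v+\omega\|_T\le\sigma+(\rho-\sigma)=\rho,
\]
so $u(t,v)=v+\omega(t)$ is a strategy. It turns \eqref{eq:game} into \eqref{eq:syst} with $w=\omega$, whatever the evader does. Hence $x(\vartheta_1)=0$. \qed

\section{Conclusion}

The existence, controllability, time optimality and pursuit statements of \cite{RMIK} have been proved under their original hypotheses, and the stability statement has been replaced by an exact criterion. Example \eqref{eq:example} shows that pursuit can be completed even when the uncontrolled system is not asymptotically stable.

From Section \ref{sec:gram} onwards, uniform normalizability serves only to ensure, through Theorem \ref{thm:A}, that the trajectory is a continuous curve in $\ell^2$. If solutions are understood componentwise, as in \eqref{eq:sol}, the same proofs give Theorem \ref{thm:B}(b), (c) and Theorem \ref{thm:C} for arbitrary real matrices of order at most $d$ whose eigenvalues have nonpositive real parts. We have not tried to optimize $K$; for much sharper forms of the underlying scalar inequality see \cite{Kos,Erd}. The case $\rho\le\sigma$ and the evasion problem, both raised in \cite{RMIK}, are not treated here.

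\begin{thebibliography}{9}

\bibitem{AIMR} A. Azamov, G. Ibragimov, K. Mamayusupov, M. Ruziboev, On the stability and null-controllability of an infinite system of linear differential equations. J. Dyn. Control Syst., doi:10.1007/s10883-021-09587-6; arXiv:2111.13045, (2021).

\bibitem{AC} D. Az\'e, O. C\^arj\u a, Fast controls and minimum time. Control Cybernet. 29, no. 4, (2000).

\bibitem{Erd} T. Erd\'elyi, Inequalities for exponential sums. arXiv:1602.02315, (2016).

\bibitem{Kos} G. K\'os, Two Tur\'an type inequalities. Acta Math. Hungar. 119, 219--226, (2008).

\bibitem{LM} E.B. Lee, L. Markus, Foundations of Optimal Control Theory. Wiley, New York, (1967).

\bibitem{PPZ} L. Pandolfi, E. Priola, J. Zabczyk, Linear operator inequality and null controllability with vanishing energy for unbounded control systems. SIAM J. Control Optim. 51, 629--659, (2013).

\bibitem{PZ} E. Priola, J. Zabczyk, Null controllability with vanishing energy. SIAM J. Control Optim. 42, 1013--1032, (2003).

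\bibitem{RMIK} M. Ruziboev, K. Mamayusupov, G. Ibragimov, A. Khaitmetov, On a linear differential game in the Hilbert space $\ell^2$. arXiv:2302.01632, (2023).

\bibitem{Tur} P. Tur\'an, On a New Method of Analysis and its Applications. Wiley, New York, (1984).

\end{thebibliography}

\end{document}
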